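\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\Un}{U_{\mathbf n}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Tight Trade-offs for Pairwise Stochastic Gradient Descent with Repartitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dataset is spread over a cluster, a pairwise loss can only be evaluated on pairs that share a worker. Vogel et al.\ (2019) proposed to repartition the data from time to time. They showed that, for estimation, a partition exposing $M$ pairs is worth about $M$ independent pairs, and left open the convergence rate of the corresponding stochastic gradient algorithm. In this paper, we determine its best worst-case error after $T$ partitions, up to universal constants, for smooth convex losses. We first construct a least-squares problem on which the iterates overfit the partition itself, which adds two terms to the rate suggested by the variance. We then prove a matching upper bound by a second-order stability argument on the symmetric group. When all pairs share a minimizer, a partition of $n$ points is worth $\Theta(\sqrt{nM})$ independent pairs, the geometric mean of its numbers of points and of pairs. Averaging the iterates raises this value to $\Theta(\min\{M,\sqrt{nMT}\})$.
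\end{abstract}

\section{Introduction}

Ranking, metric learning and AUC maximization all minimize an average over pairs of observations \cite{CLV08,CCB16}. Such objectives fit poorly with data-parallel computing, because a worker can only evaluate a pair if it holds both points. If two samples of sizes $n\ge m$ are spread evenly over $N$ workers, only
\[
M=nm/N
\]
of the $nm$ pairs are available. Vogel, Bellet, Cl\'emen\c{c}on, Jelassi and Papa \cite{VBCJP19} proposed to draw a new random partition from time to time. For estimation, they proved that the excess variance after $T$ partitions is of order $1/(MT)$, as if the pairs had been drawn independently. They also built the idea into stochastic gradient descent (SGD) and argued from their variance formula that rare repartitions should be enough. They posed the convergence rate of this algorithm as an open problem.

In this paper, we show how far the variance calculation carries over to learning. The difficulty is that the iterates depend on the partition in use. The $M$ available pairs are nearly uncorrelated, which is all that a variance can detect. They are nevertheless determined by the locations of only $n+m$ points, and an iterative algorithm can adapt to those locations.

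Our main contribution is a lower bound that captures this effect, together with a matching upper bound. Consider convex $\beta$-smooth losses, an initial distance $R$ to the optimum and a gradient variance $\sigma^2$ at the optimum. With the best step size and repartitioning frequency, the worst-case error after $T$ partitions is of order
\begin{equation}\label{eq:main}
\frac{\beta R^2}{MT}+\frac{\sigma R}{\sqrt{MT}}
+\frac{\beta R^2}{T\sqrt{nKM}}
+\Big(\frac{\beta\sigma^2R^4}{nKMT^2}\Big)^{1/3},
\end{equation}
where $K=1$ for a uniformly chosen iterate and $K=T$ for the average of the iterates. The first two terms are the rate of SGD on $MT$ independent pairs. The last two are the cost of overfitting the partition, and they can be polynomially larger. The lower bound already holds for quadratic losses. The upper bound rests on a new stability inequality, which compares moving two points separately with moving them together.

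Section~\ref{sec:background} describes the setting and earlier work. Section~\ref{sec:rates} gives the hard instance and our bounds for fixed parameters. Section~\ref{sec:tuned} derives \eqref{eq:main}, and Section~\ref{sec:future} lists open questions. All proofs are in the supplementary material.

\section{Background}\label{sec:background}

We first fix the learning problem and the algorithm, and then review what is known about reusing data in SGD. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\avg$ denotes a uniform average.

\subsection{Pairwise Empirical Risk Minimization}

The samples $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$ are fixed, with $n\ge m\ge3$. The goal is to minimize the two-sample $U$-statistic
\[
\Un(\theta)=\avg_{k,l}h_{kl}(\theta),\qquad h_{kl}(\theta)=h(X_k,Z_l;\theta),\quad\theta\in\R^q.
\]

\begin{definition}{\sc (Instance)}
Let $\beta,R>0$ and $\sigma\ge0$. A $(\beta,R,\sigma)$-instance consists of convex functions $h_{kl}$ with $\beta$-Lipschitz gradients, in any dimension $q$, and a starting point $\theta_1$. We require that $\Un$ has a minimizer $\theta^*$ with
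\[
\|\theta_1-\theta^*\|\le R,\qquad \avg_{k,l}\|\xi_{kl}\|^2\le\sigma^2,\quad\text{where }\xi_{kl}=\nabla h_{kl}(\theta^*).
\]
\end{definition}

The array $\xi$ has mean zero. Its pairwise component in Hoeffding's decomposition \cite{Hoeffding48} is $\xi^0_{kl}=\xi_{kl}-\avg_{l'}\xi_{kl'}-\avg_{k'}\xi_{k'l}$. We write $\sigma_0^2=\avg_{k,l}\|\xi^0_{kl}\|^2\le\sigma^2$.

\subsection{Stochastic Gradient Descent with Repartitioning}

Let $N\ge2$ divide $n$ and $m$. A \emph{partition} gives each worker $n/N$ points of the first sample and $m/N$ points of the second. A pair is \emph{local} if its two points share a worker.

\begin{definition}{\sc (Repartitioned SGD \cite{VBCJP19})}
The algorithm runs $T$ epochs of $n_r$ iterations, so $S=n_rT$ iterations in all. Each epoch starts with an independent uniform partition. At iteration $s$, each worker draws $B$ of its local pairs uniformly with replacement, and
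\[
\theta_{s+1}=\theta_s-\gamma\,\widehat g_s,
\]
where $\widehat g_s$ is the average of $\nabla h_{kl}(\theta_s)$ over the $NB$ pairs drawn.
\end{definition}

We assume $\gamma\le1/(6\beta)$ throughout, and call $\tau=\gamma n_r$ the \emph{duration} of an epoch. We consider two outputs $\widehat\theta$. The first is an iterate chosen uniformly among $\theta_1,\dots,\theta_S$, whose error is the mean height of the learning curve; for it we set $K=1$. The second is the average of these iterates; for it we set $K=T$. In both cases,
\[
\Err=\sup\ \E\big[\Un(\widehat\theta)-\Un(\theta^*)\big],
\]
where the supremum is over all $(\beta,R,\sigma)$-instances.

\subsection{Data Reuse in Stochastic Optimization}

Pairwise SGD on a single machine is studied in \cite{PCB15}. When pairs are drawn from the whole dataset, the standard error bound under our assumptions is
\begin{equation}\label{eq:central}
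O\Big(\frac{R^2}{\gamma S}+\frac{\gamma\sigma^2}{NB}\Big).
\end{equation}
With $MT$ pairs drawn one at a time and a tuned step size, this gives the first two terms of \eqref{eq:main}, see also \cite{SST10}. Gossip \cite{CBCS26} and federated \cite{GJLY23} algorithms for pairwise objectives have also been analyzed. They exchange observations or scores as they run, and do not operate on a sequence of random partitions.

The closest results concern the reuse of a batch, for several gradient steps \cite{AAKTZ20} or for a proximal step \cite{WWS17}. They assume that the elements of a batch are independent and rely on algorithmic stability \cite{HRS16,LY20}. Lower bounds for reusing independent data appear in \cite{ZTZ23,VKL25}. A partition is different, because one of its pairs cannot be resampled without changing many others. Accordingly, stability bounds for pairwise SGD \cite{LLY21} replace a whole point, and scale with the number of points.

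Analyses of sampling without replacement \cite{NJN19,Liu26} permute the terms of the objective, whereas here the points are permuted. From \cite{NJN19} we borrow the coupling of two runs by a transposition, and from \cite{LY20} the control of squared stability by the training loss. We also use two classical facts about random transpositions: their generator is central \cite{DS81}, and Dirichlet forms can be compared along paths \cite{DSC93}. To our knowledge, no tight rate was previously available for repartitioned SGD.

\section{Convergence under Repartitioning}\label{sec:rates}

\subsection{The Variance Heuristic}

At $\theta^*$, the average gradient over the local pairs has variance of order $\sigma_0^2/M$. This is the finite-population form of the formula in \cite{VBCJP19}, see Lemma~\ref{lem:array}. This error persists for a duration $\tau$, while the mini-batch error is renewed at each step. One is led to guess the rate
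\begin{equation}\label{eq:guess}
\frac{R^2}{\tau T}+V,\qquad\text{where }V=\frac{\gamma\sigma^2}{NB}+\frac{\tau\sigma_0^2}{M}.
\end{equation}
The guess treats the loss on local pairs as representative of the loss on all pairs. The next example shows that it need not be.

\subsection{A Hard Instance}

\begin{example}[Learning the partition]\label{ex:hard}
Let $\mathcal V=\{x\in\R^m:\sum_lx(l)=0\}$ and $\mathcal V_l=\{x\in\mathcal V:x(l)=0\}$, and let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l$. The parameter $\theta=(u,v,y)$ consists of a vector $u_k\in\mathcal V$ for each $X_k$, a vector $v_l\in\mathcal V_l$ for each $Z_l$, and a scalar $y$. For $0<\alpha\le\beta/4$ and $0<\varepsilon\le1$, set $\theta_1=(0,0,R)$ and
\[
h_{kl}(\theta)=\frac\beta8\|\Pi_lu_k-v_l\|^2+\frac\alpha2\big(u_k(l)-\varepsilon y\big)^2-\sigma u_k(l).
\]
\end{example}

The minimizer of the complete risk is $\theta^*=0$. Under a given partition, the last two terms push $u_k$ toward the centered indicator of the $Z$-points on the same worker. The first term asks all points to carry the same vector, but the algorithm only enforces this within each worker. The workers therefore drift apart. The local pairs do not register this disagreement, while every other pair pays for it.

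\subsection{Analysis}

Our first result quantifies this effect.

\begin{theorem}\label{thm:lower}
If $\beta\tau T\ge1$, then for both outputs and every batch size,
\begin{align*}
\Err\gtrsim{}&\frac{R^2}{\tau T}+\frac{\gamma\sigma^2}{NB}+\frac{\tau\sigma^2}{M}+\frac{\beta R^2}{MT}\\
&+\frac{\beta\tau^2\sigma^2}{nKM}+\frac{\beta R^2}{nKT}\min\Big\{\frac{\beta\tau}{M},1\Big\}.
\end{align*}
This holds even if the supremum is restricted to quadratic losses.
\end{theorem}

The second line contradicts \eqref{eq:guess}. For instance, the partition noise $\tau\sigma^2/M$ is multiplied by $\beta\tau/(nK)$. For individual iterates, this factor does not decrease with the number of epochs.

Our second result shows that this is the right correction for all smooth convex losses.

\begin{theorem}\label{thm:upper}
Suppose that $\beta\tau\le M/324$, and let $\eta=\beta\gamma/(NB)+\beta\tau/M$. For every $(\beta,R,\sigma)$-instance and both outputs,
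\[
\E\big[\Un(\widehat\theta)-\Un(\theta^*)\big]\lesssim
\frac{R^2}{\tau T}+V+\frac{\beta\tau}{nK}\Big(V+\eta\,\frac{R^2}{\tau T}\Big).
\]
\end{theorem}

In their common range, the two theorems match if $n_rNB\ge M$, that is, if an epoch draws at least as many pairs as the partition contains. Indeed, we then have $V\le2\tau\sigma^2/M$ and $\eta\le2\beta\tau/M$. They also match if $\beta\tau\le nK$, in which case the guess \eqref{eq:guess} is correct.

The proof of Theorem~\ref{thm:upper} bounds the movement of an iterate when two points exchange workers. Such an exchange replaces a fraction of order $1/n$ of the local pairs. The usual stability argument charges for each of them, and starts to lose once $\beta\tau$ exceeds $n$. We observe instead that if both points of a local pair move \emph{together}, the pair stays local, and convexity makes this move harmless. The sum of the two separate moves differs from the joint move by a second difference, whose contribution is governed by $1/M$ (Lemma~\ref{lem:key}).

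\subsection{Practical Considerations}

Under the assumptions of Theorem~\ref{thm:upper}, the single-machine guarantee \eqref{eq:central} is preserved whenever
\[
n_r\lesssim\min\Big\{\frac{M}{NB},\ \frac{nK}{\beta\gamma}\Big\}.
\]
The first condition allows about one pass over the local pairs. The second prevents overfitting of the partition. In the learning experiment of \cite{VBCJP19}, one pass takes about $100$ iterations, and repartitioning every $25$ iterations was found to work well. This agrees with the rule above, although that experiment uses momentum and a nonsmooth loss, which our theorems do not cover.

\section{The Optimal Trade-off}\label{sec:tuned}

Repartitioning is the expensive operation. We therefore ask for the best accuracy that $T$ partitions can give when the number of gradient steps is unrestricted.

\begin{theorem}\label{thm:tuned}
Suppose that $\sigma\le\beta R\sqrt{MT}$. For both outputs and every batch size,
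\[
\inf_{\gamma\le\frac1{6\beta},\ n_r\ge1}\Err\ \asymp\
\frac{\beta R^2}{MT}+\frac{\sigma R}{\sqrt{MT}}
+\frac{\beta R^2}{T\sqrt{nKM}}
+\Big(\frac{\beta\sigma^2R^4}{nKMT^2}\Big)^{1/3}.
\]
\end{theorem}

The condition on $\sigma$ only excludes the case where the second term exceeds the initial error. There is no restriction on the duration of an epoch.

The statement is simplest for $\sigma=0$, where SGD on $P$ independent pairs has error $O(\beta R^2/P)$. The iterates of repartitioned SGD have worst-case error of order $\beta R^2/(T\sqrt{nM})$, so each partition is worth $\sqrt{nM}$ pairs. For $n=m=10^6$ and $N=100$, a partition exposes $10^{10}$ pairs, while $\sqrt{nM}=10^8$.

For the averaged iterate, the error is of order $\beta R^2/(T^{3/2}\sqrt{nM})$ until $T$ reaches $M/n=m/N$. From that point on, and for every $\sigma$, the last two terms of \eqref{eq:main} are dominated by the first two. Averaged SGD thus attains the independent-pairs rate at all noise levels if and only if $T\gtrsim m/N$, the number of points of the smaller sample on one worker.

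\begin{remark}[Scope]
The results concern the optimization error of the algorithm of \cite{VBCJP19} with a constant step size. The worst case is taken over all dimensions, and Example~\ref{ex:hard} has dimension of order $nm$. We make no claim about other algorithms or about the population risk.
\end{remark}

\section{Future Work}\label{sec:future}

Two ranges of parameters remain open, although neither affects Theorem~\ref{thm:tuned}. If an epoch makes less than one pass and yet $\beta\tau>nK$, the mini-batch terms in Theorems~\ref{thm:lower} and \ref{thm:upper} do not match. If $\beta\tau$ is much larger than $M$, we only give a lower bound. It would also be interesting to treat momentum, losses on larger tuples, and deterministic repartitioning schedules.

\newpage
\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Preliminaries on Random Partitions}\label{app:prelim}

Give each worker $n/N$ fixed slots for $X$-points and $m/N$ fixed slots for $Z$-points. Let $\mathcal E$ be the set of the $M$ slot pairs $e=(a,b)$ that share a worker. A uniform element of $\mathcal E$ has uniform marginals. Averages over $e$ are always over $\mathcal E$.

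A uniform partition is obtained by filling the slots according to a uniform $\omega\in\Omega=\mathfrak S_n\times\mathfrak S_m$. We write $\omega(e)$ for the indices $(k,l)$ of the points placed in $e$. Mini-batches are drawn as slot pairs, independently of $\omega$.

We work in $L^2(\Omega;\R^q)$ with the uniform probability measure. Let $t_{aa'}$ be the operator that evaluates a function after exchanging the contents of the $X$-slots $a$ and $a'$, with $t_{aa}=1$. Define $t'_{bb'}$ likewise for $Z$-slots. These are self-adjoint isometric involutions, so $\|\phi-t\phi\|^2=2\ip{\phi}{(1-t)\phi}$. Put
\[
Q_a=\avg_{a'}(1-t_{aa'}),\quad Q'_b=\avg_{b'}(1-t'_{bb'}),\quad
L_X=\frac12\sum_aQ_a,\quad L_Z=\frac12\sum_bQ'_b,
\]
and $L=L_X+L_Z$. We have $0\preceq Q_a,Q'_b\preceq2$. Since transpositions form a conjugacy class, $L_X$ and $L_Z$ commute with all exchanges. The \emph{total influence} of $\phi$ is
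\begin{equation}\label{eq:influence}
I(\phi)=\ip{\phi}{L\phi}=\frac1{4n}\sum_{a,a'}\|\phi-t_{aa'}\phi\|^2+\frac1{4m}\sum_{b,b'}\|\phi-t'_{bb'}\phi\|^2.
\end{equation}
For $e=(a,b)$, the operator $L_e=L-Q_a-Q'_b$ collects exactly the terms of $L$ whose exchange involves neither $a$ nor $b$.

\begin{lemma}\label{lem:array}
Let $(\mu_{kl})$ be vectors with zero row and column sums. Set $|\mu|^2=\avg_{k,l}\|\mu_{kl}\|^2$ and $\bar\mu(\omega)=\avg_e\mu_{\omega(e)}$. Then $L\bar\mu=2\bar\mu$, and
\[
\frac{|\mu|^2}{2M}\le\|\bar\mu\|^2=\frac{(N-1)|\mu|^2}{(n-1)(m-1)}\le\frac{2|\mu|^2}{M},
\qquad \ip{\phi}{\bar\mu}^2\le\frac{|\mu|^2}{M}I(\phi)
\]
for every $\phi$. The average of $\mu$ over the pairs of a single worker has squared norm $(N-1)\|\bar\mu\|^2$.
\end{lemma}

\noindent\emph{Proof.}
The function $\mu_e(\omega)=\mu_{\omega(e)}$ satisfies $L_e\mu_e=0$ and $Q_a\mu_e=Q'_b\mu_e=\mu_e$. Hence $L\bar\mu=2\bar\mu$.

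The zero sums also show that $\ip{\mu_{(a,b)}}{\mu_{(a',b')}}$ equals $|\mu|^2$, multiplied by $-1/(n-1)$ if $a\ne a'$ and by $-1/(m-1)$ if $b\ne b'$. Fix $(a,b)$, and let $\Gamma=nm|\mu|^2/(N^2(n-1)(m-1))$. These inner products sum to $(N-1)^2\Gamma$ over the pairs $(a',b')$ of the same worker, and to $\Gamma$ over those of any other worker. This gives both squared norms, and the two-sided bound follows from $2\le N\le m$. Finally,
$\ip{\phi}{\bar\mu}^2=\frac14\ip{\phi}{L\bar\mu}^2\le\frac14I(\phi)I(\bar\mu)=\frac12I(\phi)\|\bar\mu\|^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Since $\Err$ is a supremum, it is enough to obtain each term on some instance. By convexity, a lower bound for the averaged iterate also holds for the uniformly chosen one. Note that $\beta\tau T\ge1$ implies $S\ge6$.

\paragraph{The first three terms.}
Take $q=1$, $\theta_1=R$ and $h_{kl}(\theta)=\lambda\theta^2/2+\xi_{kl}\theta$ with $\lambda=1/(2\tau T)\le\beta$. Let $\xi$ have zero row and column sums and mean square $\sigma^2$. Write $\widehat\xi_s$ for its average over the batch of iteration $s$, and $\nu=\|\bar\xi\|^2\ge\sigma^2/(2M)$.

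The $\widehat\xi_s$ are centered. Two of them are independent if they lie in different epochs, and have covariance $\nu$ otherwise. By Lemma~\ref{lem:array} and the law of total variance,
\[
\E\widehat\xi_s^{\,2}=\nu+\frac{\sigma^2-(N-1)\nu}{NB}\ge\max\Big\{\nu,\frac{\sigma^2}{NB}\Big\}.
\]
We have $(1-\gamma\lambda)^j\ge1/2$ for $j\le S$. The averaged iterate is therefore $c_0R-\gamma\sum_{s=1}^Sc_s\widehat\xi_s$, with $c_0\ge1/2$ and $c_s\ge(S-s)/(2S)$. In particular $\sum_{s\ge1}c_s\ge S/8$. By Cauchy--Schwarz, applied over iterations or over epochs, its second moment is at least
\[
\frac{R^2}4+\frac{\gamma^2S^2}{64}\max\Big\{\frac{\sigma^2}{NBS},\frac{\nu}{T}\Big\}.
\]
Multiplying by $\lambda/2=1/(4\gamma S)$ gives the first three terms.

\paragraph{The risk in Example~\ref{ex:hard}.}
Each of the two quadratic terms of $h_{kl}$ has Hessian of norm at most $\beta/2$. Also $\|\nabla h_{kl}(0)\|\le\sigma$. For $x\in\mathcal V$,
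\begin{equation}\label{eq:proj}
\Pi_lx=x-\frac m{m-1}x(l)\big(\mathbf e_l-\mathbf 1/m\big),
\end{equation}
so that $\avg_l\|\Pi_lx\|^2=\frac{m-2}{m-1}\|x\|^2\ge\frac12\|x\|^2$. Put $u^\circ_k=u_k-\avg_{k'}u_{k'}$. Minimizing over $v$ and using $\avg_lu_k(l)=0$, we get
\begin{equation}\label{eq:risk}
\Un(\theta)\ge\frac{\beta}{16n}\|u^\circ\|^2+\frac{\alpha\varepsilon^2}{2}y^2,\qquad\Un(0)=0.
\end{equation}
The example is thus a $(\beta,R,\sigma)$-instance with $\theta^*=0$.

\paragraph{Mean dynamics.}
The gradients are affine. Given the partitions, the mean iterate therefore follows gradient descent on the average of the local losses.

Relabeling the points defines an orthogonal action of $\mathfrak S_n\times\mathfrak S_m$ on the parameter space. It permutes the $h_{kl}$ and fixes $\theta_1$, so it fixes $\E\theta_s$. A fixed vector has $u=0$, since each $u_k$ must be constant with sum zero. It has $v=0$, since each $v_l$ must be constant off $l$, zero at $l$, and of sum zero. The mean at the start of an epoch is therefore of the form $(0,0,y_0)$.

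Condition on the partition of this epoch only, which is independent of its starting point. Let $z_i\in\mathcal V$ be the indicator of the $Z$-points of worker $i$, minus $\mathbf 1/N$. Set
\[
p=1-1/N\in[1/2,1],\qquad\kappa=(m-N)/(m-1)\in[0,1].
\]
For $Z_l$ on worker $i$ we have $z_i(l)=p$. Averaging over such $l$ gives $\avg_l(\mathbf e_l-\mathbf 1/m)=(N/m)z_i$, and hence $\avg_l\Pi_lz_i=\kappa z_i$ by \eqref{eq:proj}. It follows by induction that after $j$ steps the conditional mean has $u_k=a_jz_i$ and $v_l=b_j\Pi_lz_i$ for the points of worker $i$, and $y=y_j$. Here $a_0=b_0=0$ and
\begin{equation}\label{eq:dyn}
\begin{aligned}
a_{j+1}&=a_j+\frac{\gamma\beta\kappa}{4n}(b_j-a_j)+\frac\gamma M\big(\sigma+\alpha(\varepsilon y_j-pa_j)\big),\\
b_{j+1}&=b_j+\frac{\gamma\beta}{4m}(a_j-b_j),\\
y_{j+1}&=y_j+\gamma\alpha\varepsilon(pa_j-\varepsilon y_j).
\end{aligned}
\end{equation}
These scalars do not depend on the partition, and $y_{n_r}$ is the value of $y_0$ for the next epoch. After collecting terms, all coefficients in \eqref{eq:dyn} are nonnegative. In particular $a_j,b_j,y_j\ge0$.

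\paragraph{The fourth term.}
Use the example with $\sigma=0$, $\alpha=\beta/4$ and $\varepsilon^2=1/(16MT)$. Each step of \eqref{eq:dyn} replaces $pa_j$, $pb_j$ and $\varepsilon y_j$ by convex combinations of these three numbers, so $a_j,b_j\le2\varepsilon y_0$. The quantity $y_j+\varepsilon M(a_j+\kappa\frac mnb_j)$ is conserved during an epoch. Therefore
\[
y_j\ge(1-4\varepsilon^2M)y_0=\Big(1-\frac1{4T}\Big)y_0.
\]
The mean of $y$ thus stays above $3R/4$ throughout the run. By \eqref{eq:risk} and Jensen's inequality, the error is $\gtrsim\beta R^2/(MT)$.

\paragraph{The last two terms.}
If $n_r=1$, then $\beta\tau\le1$ and these terms are bounded by the third and fourth. Assume $n_r\ge2$, and take
\[
\alpha=\min\Big\{\frac\beta4,\frac M{2\tau}\Big\},\qquad
\varepsilon^2=\frac1{4\alpha\tau T}\le1,\qquad
G=\sigma+\tfrac34\alpha\varepsilon R.
\]
Since $y_{j+1}\ge(1-\frac1{4S})y_j$, we again have $y_j\ge3R/4$ throughout. We claim that in every epoch
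\begin{equation}\label{eq:growth}
a_j\ge\frac{j\gamma G}{4M},\qquad0\le j\le n_r.
\end{equation}
Let $(a'_j,b'_j)$ solve the first two lines of \eqref{eq:dyn} with $y_j$ replaced by $3R/4$. Because the coefficients are nonnegative, $a_j\ge a'_j$, and both $a'_j$ and $b'_j$ are nondecreasing in $j$. The second line then gives $a'_j\ge b'_j$. Hence $c_j=a'_j+\kappa\frac mnb'_j$ lies in $[a'_j,2a'_j]$, and it satisfies
\[
c_{j+1}-c_j=\frac\gamma M(G-\alpha pa'_j).
\]
This first gives $a'_j\le\tau G/M$, so that $\alpha pa'_j\le G/2$. It then gives $c_j\ge j\gamma G/(2M)$, which proves \eqref{eq:growth}.

For epoch $t$, let $w_t\in\mathcal V^n$ have $k$-th component $z_i$, where $i$ is the worker of $X_k$. The $w_t$ are independent and centered, their components sum to zero, and $\|w_t\|^2=pM$. Write $u^{(s)}$ for the $u$-part of $\theta_s$. If $\theta_s$ comes $j$ steps into epoch $t$, then
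\begin{equation}\label{eq:corr}
\E\ip{u^{(s)}}{w_t}=a_jpM\ge j\gamma G/8.
\end{equation}
If $\theta_s$ precedes epoch $t$, this expectation is zero by independence.

We check that it is nonnegative if $\theta_s$ follows epoch $t$. Given the first $t$ epochs, the mean of $\theta_s$ is a deterministic affine function of the endpoint of epoch $t$. Its linear part is a product of operators $\E(1-\gamma H)^j$, where $H$ is the Hessian of the average local loss under a uniform partition. These operators are positive semidefinite and commute with relabeling. They preserve the space $\{(u,0,0):\sum_ku_k=0\}$, since it is the orthogonal complement of the vectors fixed by $\mathfrak S_n$. This space contains $w_t$, and it is irreducible, being the tensor product of the standard representations of $\mathfrak S_n$ and $\mathfrak S_m$. Each operator thus acts on it as a nonnegative scalar. The claim follows from $\E w_t=0$ and \eqref{eq:corr} with $j=n_r$.

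For the averaged iterate, set $w=\sum_tw_t$. For the uniformly chosen iterate, let $w$ be the vector $w_t$ of its epoch. Let $\widehat u$ be the $u$-part of the output. In both cases,
\[
\E\|w\|^2\le KM,\qquad
\E\ip{\widehat u^\circ}{w}=\E\ip{\widehat u}{w}\ge\frac{n_r-1}2\cdot\frac{\gamma G}8\ge\frac{\tau G}{32}.
\]
By Cauchy--Schwarz and \eqref{eq:risk}, the error is $\gtrsim\beta\tau^2G^2/(nKM)$. Since $G^2\gtrsim\sigma^2+\alpha R^2/(\tau T)$, this gives the last two terms. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}

Let $f_{kl}(\theta)=h_{kl}(\theta)-h_{kl}(\theta^*)-\ip{\xi_{kl}}{\theta-\theta^*}$. Then $\Un(\theta)-\Un(\theta^*)=\avg_{k,l}f_{kl}(\theta)$. Each $f=f_{kl}$ is nonnegative, convex and $\beta$-smooth, and vanishes at $\theta^*$. We use the standard consequences
\begin{gather}
\|\nabla f(\theta)\|^2\le2\beta f(\theta),\qquad f(\theta)\le2f(\theta')+\beta\|\theta-\theta'\|^2,\label{eq:self}\\
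\ip{\nabla f(\theta)-\nabla f(\theta')}{\theta-\theta'}\ge\beta^{-1}\|\nabla f(\theta)-\nabla f(\theta')\|^2.\label{eq:coco}
\end{gather}

\subsection{A Second-Order Stability Inequality}

\begin{lemma}\label{lem:key}
Let $\theta:\Omega\to\R^q$ be any function. Set $d_e(\omega)=\nabla f_{\omega(e)}(\theta(\omega))$ and
\[
\bar d=\avg_ed_e,\qquad D=\avg_e\|d_e\|^2,\qquad J=\avg_e\ip{d_e}{L_ed_e}.
\]
Then $\avg_eI(d_e)\le J+4D$ and $I(\bar d)\le2J+16D/m$. Moreover,
\begin{equation}\label{eq:key}
\ip{L\theta}{\bar d}\ge\frac J\beta-18\sqrt{\frac{I(\theta)(J+5D)}M}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
The first bound follows from $L\preceq L_e+4$.

For the second, fix $t=t_{aa'}$, and split $\bar d-t\bar d$ according to whether $e$ contains one of the slots $a,a'$. Let $\chi_e$ be the indicator of this event, whose average is at most $2/n$. By Cauchy--Schwarz,
\[
\|\bar d-t\bar d\|^2\le2\avg_e(1-\chi_e)\|d_e-td_e\|^2+\frac{16}n\avg_e\chi_e\|d_e\|^2.
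\]
Each $e$ has $\chi_e=1$ for at most $2n$ choices of $(a,a')$. Summing as in \eqref{eq:influence}, and doing the same for $Z$-slots, gives $I(\bar d)\le2J+8D/n+8D/m$.

We turn to \eqref{eq:key}. For $e=(a,b)$ and $e'=(a',b')$ in $\mathcal E$, define the joint exchange and the second difference by
\[
t_{ee'}=t_{aa'}t'_{bb'},\qquad\Delta_{ee'}=(1-t_{aa'})(1-t'_{bb'}).
\]
They satisfy $(1-t_{aa'})+(1-t'_{bb'})=(1-t_{ee'})+\Delta_{ee'}$. Averaging over $e'$, whose marginals are uniform, we obtain for every $e$
\begin{equation}\label{eq:split}
L=L_e+\avg_{e'}(1-t_{ee'})+\avg_{e'}\Delta_{ee'}.
\end{equation}
We insert this in $\ip{L\theta}{\bar d}=\avg_e\ip{L\theta}{d_e}$ and bound the three parts.

\emph{Exchanges away from $e$.} If $t$ involves neither slot of $e$, then $d_e(\omega)$ and $(td_e)(\omega)$ are gradients of the same function $f_{\omega(e)}$, at $\theta(\omega)$ and $(t\theta)(\omega)$ respectively. By \eqref{eq:coco},
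\[
\ip{(1-t)\theta}{d_e}=\tfrac12\ip{\theta-t\theta}{d_e-td_e}\ge\beta^{-1}\ip{d_e}{(1-t)d_e}.
\]
The first part is therefore at least $J/\beta$.

\emph{Joint exchanges.} Let $t=t_{ee'}=t_{e'e}$. After this exchange, $e'$ holds the pair $\omega(e)$. Hence $(td_{e'})(\omega)$ is the gradient of $f_{\omega(e)}$ at $(t\theta)(\omega)$. Grouping the terms $(e,e')$ and $(e',e)$ and using \eqref{eq:coco},
\[
\ip{(1-t)\theta}{d_e+d_{e'}}=\ip{\theta-t\theta}{d_e-td_{e'}}\ge0.
\]
The second part is therefore nonnegative.

\emph{Second differences.} For distinct slots $a,a',c$, we have $t_{aa'}=t_{ac}t_{a'c}t_{ac}=t_{a'c}t_{ac}t_{a'c}$. Applying the triangle inequality to both products and averaging gives
\[
\|\phi-t_{aa'}\phi\|\le\tfrac32\big(\|\phi-t_{ac}\phi\|+\|\phi-t_{a'c}\phi\|\big).
\]
This also holds if the slots are not distinct. Squaring and averaging over $c$ yields $1-t_{aa'}\preceq\frac92(Q_a+Q_{a'})$, and similarly for $Z$-slots. The two inequalities involve positive semidefinite operators on different tensor factors, so they can be multiplied:
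\[
\Delta_{ee'}\preceq\tfrac{81}4(Q_a+Q_{a'})(Q'_b+Q'_{b'}).
\]
For independent uniform $e$ and $e'$, each of $(a,b)$, $(a,b')$, $(a',b)$ and $(a',b')$ takes any given value with probability at most $1/M$. Therefore
\[
\avg_{e,e'}\Delta_{ee'}\preceq\frac{81}M\sum_{a=1}^n\sum_{b=1}^mQ_aQ'_b=\frac{81}M\,4L_XL_Z\preceq\frac{81}ML^2.
\]
Let $A=(1+L)^{1/2}$, which commutes with $\Delta_{ee'}$. Since $\Delta_{ee'}^2=4\Delta_{ee'}$,
\[
\avg_{e,e'}\|\Delta_{ee'}A^{-1}\theta\|^2\le\frac{324}M\ip{\theta}{L^2(1+L)^{-1}\theta}\le\frac{324}MI(\theta).
\]
Also $\avg_e\|Ad_e\|^2\le J+5D$. By Cauchy--Schwarz, the third part, which equals $\avg_{e,e'}\ip{\Delta_{ee'}A^{-1}\theta}{Ad_e}$, is at least $-18\sqrt{I(\theta)(J+5D)/M}$. \hfill$\square$

\subsection{Influence of the Partition on the Iterates}

Fix an iteration $s$, and condition on the earlier partitions and the earlier batches of slots. Then $\theta_s$ is a function of the current $\omega$, which is still uniform. We use the notation of Lemma~\ref{lem:key} for this function, and put $\xi_e(\omega)=\xi_{\omega(e)}$ and $\bar\xi=\avg_e\xi_e$. Because partitions are balanced, $\bar\xi$ is unchanged if $\xi$ is replaced by $\xi^0$. So Lemma~\ref{lem:array} applies to $\bar\xi$ with $|\mu|=\sigma_0$. Also $I(\xi_e)\le4\sigma^2$, since $L_e\xi_e=0$.

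The next $NB$ draws are independent, and $\widehat g_s$ has mean $\bar d+\bar\xi$. For any positive semidefinite quadratic form $\Psi$, the expectation over these draws satisfies
\[
\E\Psi(\widehat g_s)\le2\Psi(\bar d)+2\Psi(\bar\xi)+\frac2{NB}\avg_e\big(\Psi(d_e)+\Psi(\xi_e)\big).
\]
Using $NB\ge2$ and the two lemmas, we get
\begin{align}
\E\|\widehat g_s\|^2&\le3D+\frac{4\sigma_0^2}M+\frac{2\sigma^2}{NB},\label{eq:g2}\\
\E I(\widehat g_s)&\le5J+\Big(\frac{32}m+\frac8{NB}\Big)D+\frac{8\sigma_0^2}M+\frac{8\sigma^2}{NB}.\label{eq:gI}
\end{align}
Now expand
\[
\E I(\theta_s-\gamma\widehat g_s)=I(\theta_s)-2\gamma\ip{L\theta_s}{\bar d+\bar\xi}+\gamma^2\E I(\widehat g_s).
\]
By \eqref{eq:key}, Lemma~\ref{lem:array} and Young's inequality,
\begin{align*}
-2\ip{L\theta_s}{\bar d}&\le-\frac{2J}\beta+\frac{I(\theta_s)}\tau+\frac{324\tau}M(J+5D),\\
-2\ip{L\theta_s}{\bar\xi}&=-4\ip{\theta_s}{\bar\xi}\le\frac{I(\theta_s)}\tau+\frac{4\tau\sigma_0^2}M.
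\end{align*}
Together with \eqref{eq:gI}, these give $J$ the total coefficient $\gamma(-2/\beta+324\tau/M+5\gamma)$, which is negative under our assumptions. We drop this term.

Taking full expectations, define
\[
I_s=\E I(\theta_s),\qquad\ell_s=\E\avg_ef_{\omega(e)}(\theta_s),\qquad\eta'=\eta+\beta\gamma/m\le1.
\]
By \eqref{eq:self}, $\E D\le2\beta\ell_s$. For consecutive iterations of one epoch, we have shown that
\[
I_{s+1}\le(1+2/n_r)I_s+C\gamma(\eta'\ell_s+V)
\]
with a universal constant $C$. The first iterate of an epoch does not depend on $\omega$, so its influence is zero. Let $\ell^{(t)}$ be the average of $\ell_s$ over epoch $t$. Since $(1+2/n_r)^{n_r}\le8$, we obtain, with $C_1=8C$,
\begin{equation}\label{eq:Ibound}
I_s\le C_1\tau\big(\eta'\ell^{(t)}+V\big)\qquad\text{for all $s$ in epoch $t$.}
\end{equation}

\subsection{The Loss on Local Pairs}

Convexity gives $\E\ip{\bar d}{\theta_s-\theta^*}\ge\ell_s$. Lemma~\ref{lem:array} gives $|\E\ip{\bar\xi}{\theta_s-\theta^*}|\le\sqrt{I_s\sigma_0^2/M}$. With \eqref{eq:g2} and $6\beta\gamma\le1$, it follows that
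\[
\E\|\theta_{s+1}-\theta^*\|^2\le\E\|\theta_s-\theta^*\|^2-\gamma\ell_s+2\gamma\sqrt{I_s\sigma_0^2/M}+4\gamma V.
\]
For $s$ in epoch $t$, \eqref{eq:Ibound} implies
\[
2\sqrt{I_s\sigma_0^2/M}\le\frac{I_s}{2C_1\tau}+\frac{2C_1\tau\sigma_0^2}M\le\frac{\ell^{(t)}+V}2+2C_1V.
\]
Let $\bar\ell$ and $\bar I$ be the averages of $\ell_s$ and $I_s$ over the whole run. Summing over $s$, and averaging \eqref{eq:Ibound}, we get
\begin{equation}\label{eq:local}
\bar\ell\lesssim\frac{R^2}{\tau T}+V,\qquad\bar I\lesssim\tau(\eta'\bar\ell+V).
\end{equation}

\subsection{From Local Pairs to All Pairs}

\begin{lemma}\label{lem:transfer}
For both outputs,
$\displaystyle\E\big[\Un(\widehat\theta)-\Un(\theta^*)\big]\le2\bar\ell+\beta\Big(\frac8{nK}+\frac2M\Big)\bar I$.
\end{lemma}

\noindent\emph{Proof.}
Given $(k,l)$ and $\omega$, pick a uniform $X$-slot on the worker of $Z_l$ and exchange its content with $X_k$. The result $\omega^{kl}$ is uniform on the event that $(k,l)$ is local, and this event has probability $1/N$. If $(k,l)$ is uniform, the two exchanged slots are independent and uniform given $\omega$. For any $\phi:\Omega\to\R^q$, we deduce that
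\begin{align}
\avg_{k,l}\E f_{kl}(\phi(\omega^{kl}))&=\E\avg_ef_{\omega(e)}(\phi(\omega)),\label{eq:c1}\\
\avg_{k,l}\E\|\phi(\omega)-\phi(\omega^{kl})\|^2&\le4I(\phi)/n.\label{eq:c2}
\end{align}
With \eqref{eq:self}, these give $\E[\Un(\theta_s)-\Un(\theta^*)]\le2\ell_s+4\beta I_s/n$. This settles the case of the uniformly chosen iterate.

For the averaged iterate, we also need the mean displacement
\[
\mu_{kl}=\E\big[\phi(\omega)-\phi(\omega^{kl})\big]=\E\big[(1-N\,\mathbb I\{(k,l)\text{ is local}\})\,\phi(\omega)\big].
\]
This array has zero row and column sums. Taking the inner product of the last expression with $\mu_{kl}$ and averaging gives $|\mu|^2=-\ip{\phi}{\bar\mu}$. By Lemma~\ref{lem:array},
\begin{equation}\label{eq:c3}
\avg_{k,l}\|\mu_{kl}\|^2\le I(\phi)/M.
\end{equation}

Condition on all batches of slots. Let $\phi_t$ be the average of the iterates of epoch $t$, seen as a function of its partition $\omega_t$, with the earlier partitions held at their actual values. Thus $\widehat\theta=\avg_t\phi_t(\omega_t)$, and $\avg_t\E I(\phi_t)\le\bar I$ by convexity. Put $\delta^{kl}_t=\phi_t(\omega_t)-\phi_t(\omega_t^{kl})$, using independent exchanges for different $t$. By \eqref{eq:self} and convexity,
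\[
f_{kl}(\widehat\theta)\le2\avg_tf_{kl}\big(\phi_t(\omega_t^{kl})\big)+\beta\big\|\avg_t\delta_t^{kl}\big\|^2.
\]
Take expectations and average over $(k,l)$. By \eqref{eq:c1} and convexity, the first term contributes at most $2\bar\ell$. In the second, write $\delta_t^{kl}$ as its conditional mean given the earlier epochs plus a martingale difference. The martingale differences are orthogonal, so \eqref{eq:c2} and \eqref{eq:c3} give
\[
\avg_{k,l}\E\big\|\avg_t\delta_t^{kl}\big\|^2\le\frac2T\cdot\frac{4\bar I}n+\frac{2\bar I}M.
\]
This proves the lemma. \hfill$\square$

\medskip
Since $\beta\tau\le M$ and $\eta'\le1$, Lemma~\ref{lem:transfer} and \eqref{eq:local} bound the error by a constant times
\[
\bar\ell+V+\frac{\beta\tau}{nK}\Big(V+\eta\bar\ell+\frac{\beta\gamma}m\bar\ell\Big).
\]
The last summand contributes at most $\bar\ell$, because $\beta\tau\le nm$ and $\beta\gamma\le1$. Substituting the bound on $\bar\ell$ from \eqref{eq:local} and using $\eta\le1$ proves the theorem. \hfill$\square$

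\section{Proof of Theorem~\ref{thm:tuned}}

For the upper bound, choose
\[
\tau=\min\Big\{\frac M{324\beta},\ \frac{R\sqrt M}{\sigma\sqrt T},\ \frac{\sqrt{nKM}}\beta,\ \Big(\frac{nKMR^2}{\beta\sigma^2T}\Big)^{1/3}\Big\},
\]
omitting the entries that involve $\sigma$ if $\sigma=0$. Take $n_r\ge\max\{M,6\beta\tau\}$ and $\gamma=\tau/n_r$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:four}
\Err\lesssim\frac{R^2}{\tau T}+\frac{\tau\sigma^2}M+\frac{\beta^2\tau R^2}{nKMT}+\frac{\beta\tau^2\sigma^2}{nKM}.
\end{equation}
By the choice of $\tau$, each of the last three terms is at most the first. The first is bounded by a constant times \eqref{eq:main}.

For the lower bound, fix any $\gamma$ and $n_r$. If $\beta\tau T<1$, take $h_{kl}(\theta)=\beta\theta^2/4$ and $\theta_1=R$. All iterates stay above $R/2$, so $\Err\ge\beta R^2/16$. This suffices, since each term of \eqref{eq:main} is at most $\beta R^2$ under the assumption on $\sigma$.

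Otherwise Theorem~\ref{thm:lower} applies, and it contains the term $\beta R^2/(MT)$. The inequality of arithmetic and geometric means gives
\[
\frac{R^2}{\tau T}+\frac{\tau\sigma^2}M\ge\frac{\sigma R}{\sqrt{MT}},\qquad
\frac{R^2}{\tau T}+\frac{\beta\tau^2\sigma^2}{nKM}\ge\Big(\frac{\beta\sigma^2R^4}{nKMT^2}\Big)^{1/3}.
\]
Finally, let $P=\min\{\beta\tau,M\}$. The first, fourth and sixth terms of Theorem~\ref{thm:lower} sum to at least
\[
\frac{\beta R^2}T\Big(\frac1P+\frac P{nKM}\Big)\ge\frac{2\beta R^2}{T\sqrt{nKM}},
\]
which gives the remaining term of \eqref{eq:main}. \hfill$\square$

\end{document}
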